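\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\VV{{\mathbb V}}
\def\BB{{\mathbb B}}
\def\x{{\bf x}}
\def\k{{\bf k}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\risk{{\mathcal R}}
\def\W{{\mathcal W}}
\def\negl{O(D^{-\infty})}

\begin{document}
\title{A sharp threshold for counting uniformly random positive point-masses\\ of large dynamic range from Hermite moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowded image may hold far more stars or cells than can be located, and we ask how many can still be counted. Let at most $\Lambda$ point-masses, with unknown attributes in $[1,\kappa]$, be placed independently and uniformly in $[-2n,2n]^q$. The data are their $D\asymp n^{2q}$ Hermite moments of degree less than $n^2$, acquired in either the spatial or the Fourier domain. For $\log\log n\ll\log\kappa\ll(\log n)^{1/q}$, and in every fixed dimension $q$, we prove that estimating the number of point-masses with error $o(\Lambda)$ has a sharp threshold $\Lambda^*\sim c_qD\log D/(\log\kappa)^q$, with $c_q$ explicit. If $\Lambda/\Lambda^*\to t$, the minimax expected error divided by $\Lambda$ is $D^{-(1-t)/2+o(1)}$ for $0<t<1$, and tends to $(1-1/t)/2$ for $1\le t<\infty$. No separation is assumed, and $\Lambda^*/D\to\infty$.
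\end{abstract}

\section{Introduction}\label{intsect}

A deep image of the sky does not show its faintest sources one by one. Many of them fall within each resolution cell, and they merge into a mottled background. Astronomers call this confusion. A dense sample of fluorescent particles under a microscope presents the same difficulty. In both cases one would like to know the number of sources even when their positions are lost. The total brightness does not give this number, because a few bright sources can outshine a multitude of faint ones.

Chui and Mhaskar \cite{cm} proposed to count and locate the atoms of a measure $\sum_{\ell=1}^La_\ell\delta_{\x_\ell}$ on $\RR^q$ from its Hermite moments, which can be taken from either the measure or its Fourier transform. They filter the $D\asymp n^{2q}$ moments of degree less than $n^2$, threshold the output, and count the clusters that remain. Their theorem requires a separation of order at least $1/n$ in a field of diameter of order $n$. Independent uniform positions are likely to be so separated only if $L=O(\sqrt D)$. More generally, a method that counts by recovering all $(q+1)L$ parameters cannot go beyond $L=D/(q+1)$.

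Our purpose is to find the limit for counting alone, with an error that is a vanishing fraction of a known upper bound $\Lambda$ for $L$. We take the positions to be independent and uniform in $[-2n,2n]^q$, and the attributes to be arbitrary numbers in $[1,\kappa]$. If $\log\log n\ll\log\kappa\ll(\log n)^{1/q}$, the limit is
\begin{equation}\label{threshold}
\Lambda^*=\frac{(4\sqrt2\,n^2)^q}{\omega_q}\,\frac{\log D}{(\log\kappa)^q},
\end{equation}
where $\omega_q$ is the volume of the unit ball. We also determine the optimal error exponent below this limit and the limiting optimal error above it.

Formula \eqref{threshold} has a geometric meaning. With $\Lambda^*$ point-masses in the cube, a ball of radius $(\log\kappa)/(\sqrt2\,n)$ is empty with probability about $1/D$. This is the radius of the gap among bright sources that is needed to see a faint one. Our upper bound shows that such gaps, however rare, suffice for counting. Our lower bound shows that without them even exact data cannot reveal a suitably chosen faint population.

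The mathematical theory of super-resolution treats separated point-masses \cite{cfg,moitra} and clusters of point-masses \cite{db}, including the detection of their number \cite{lz}. Sharp results on the number of components of a separated Gaussian mixture were obtained recently in \cite{gn}. In those works the individual atoms are identifiable from the noiseless model. Inference below the confusion limit goes back to the fluctuation analysis of Scheuer \cite{scheuer} and Condon \cite{condon}, which remains in active use \cite{whsv}. Our estimator rests on their formula for the distribution of a pixel value. For independent scalar observations, the corresponding statistical problem is decompounding \cite{bgr}, and Duval \cite{duval} showed that it admits no consistent solution when the number of jumps per observation grows fast enough. Our data form a whole band-limited field, so a lower bound has to exclude every use of the dependence between pixels, including super-resolution. We know of no earlier sharp limit for counting in this setting in terms of the dynamic range.

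The counting scheme has three steps. The moments are first converted into an image, by a radial version of the Chebyshev window of van der Maas \cite{maas}. Next, the Laplace transform of the histogram of this image is computed. Finally, its logarithm is integrated against a weight that gives every attribute in $[1,\kappa]$ almost exactly the same contribution. For the lower bound we use moment matching, as in the estimation of support sizes \cite{wy}. The main new tool there is a Remez inequality for band-limited functions on a Poisson set, with asymptotically exact constants in the exponents. That gaps obstruct stable random sampling is well known \cite{bg}; here we need their precise cost.

We state the problem in Section~\ref{problemsect} and the results in Section~\ref{mainsect}. Section~\ref{backsect} contains the background and the auxiliary lemmas, and Section~\ref{pfsect} the proofs of the main results. Section~\ref{appsect} interprets them for imaging, and Section~\ref{remarksect} lists what remains open.

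\section{Problem statement}\label{problemsect}

Fix an integer $q\ge1$, and let $\psi_\k$, $\k\in\ZZ^q_+$, be the orthonormal Hermite functions on $\RR^q$. For an integer $n\ge2$, the number of $\k$ with $|\k|_1<n^2$ is denoted by $D$, so that $D\sim n^{2q}/q!$. Let
$$
\tau=\sum_{\ell=1}^La_\ell\delta_{\x_\ell},\qquad 0\le L\le\Lambda,\qquad 1\le a_\ell\le\kappa.
$$
The bounds $\Lambda=\Lambda_n$ and $\kappa=\kappa_n$ are known. The number $L$ and the attributes $a_\ell$ are deterministic and unknown. The positions $\x_\ell$ are independent and uniform in $[-2n,2n]^q$. This cube contains the ball $|\x|\le\sqrt2\,n$, which is the effective field of view of the moments. The data are
\begin{equation}\label{data}
y_\k=\sum_{\ell=1}^La_\ell\psi_\k(\x_\ell)+\epsilon_\k,\quad|\k|_1<n^2,\qquad\text{where}\quad\sum_\k\epsilon_\k^2\le B^2n^q .
\end{equation}
Here $B\ge0$ is fixed, and the real perturbations $\epsilon_\k$ may depend on $\tau$ in any measurable way. The case $B=0$ is allowed. Since $\sum_{|\k|_1<n^2}\psi_\k^2\le cn^q$, the model includes the noise considered in \cite{cm}, namely the moments of a measure of bounded total variation.

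The Fourier transform of $\psi_\k$ is $(-i)^{|\k|_1}\psi_\k$. Hence the Hermite moments of the exponential sum $\sum_\ell a_\ell\exp(-i\y\cdot\x_\ell)$ are those of $\tau$ multiplied by $(2\pi)^{q/2}(-i)^{|\k|_1}$, and all our results apply to these Fourier data as well.

The problem is to determine the minimax counting error
$$
\risk_n(\Lambda,\kappa)=\inf_{\widehat L}\ \sup\ \frac{\EE|\widehat L-L|}{\Lambda}.
$$
The infimum is over all measurable functions of the data, and the supremum is over all admissible $L$, attributes and perturbations. The guess $\widehat L=\Lambda/2$ shows that $\risk_n\le1/2$.

It is convenient to work in the variable $\bu=\sqrt2\,n\x$. We write $\bu_\ell=\sqrt2\,n\x_\ell$ and
$$
\phi_\k(\bu)=\psi_\k\Big(\frac{\bu}{\sqrt2\,n}\Big),\quad Q=[-2\sqrt2\,n^2,2\sqrt2\,n^2]^q,\quad V=|Q|\asymp D,\quad\lambda=\log D,\quad r=\log\kappa .
$$
In this notation $\Lambda^*=V\lambda/(\omega_qr^q)$. The real span of the $\phi_\k$ with $|\k|_1<n^2$ is denoted by $\VV$.

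\section{Main results}\label{mainsect}

Let $\W_\sigma$ be the class of bounded continuous real functions on $\RR^q$ whose Fourier transforms are supported in the closed ball of radius $\sigma$ about the origin. Fix a smooth, compactly supported function $\chi:\RR^q\to[0,1]$ that equals $1$ on the unit ball. Our estimators are built from the following statistic.

\begin{definition}\label{probedef}
Let $0<\delta<1/20$ and $\Omega=\{\bv:|\bv|\le\delta n^2\}$. A \textbf{probe} is a sequence of functions $K=K_n\in\W_{1-\delta}$ with $0\le K\le1$ such that, for every $j$, the function $(1+|\bu|/\lambda)^jK(\bu)$ is bounded uniformly in $n$. The associated image is
$$
Y(\bv)=(\sqrt2\,n)^{-q}\sum_{|\k|_1<n^2}y_\k\int_{\RR^q}\chi(\bu/n)K(\bu)\phi_\k(\bu+\bv)\,d\bu,
$$
and the \textbf{darkness statistic} is
$$
\widehat M(s)=\frac1{|\Omega|}\int_\Omega\exp\big(-s\max(Y(\bv),0)\big)\,d\bv,\qquad s\ge0.
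$$
We put $\widehat\Psi(s)=\min(-\log\widehat M(s),\lambda)$.
\end{definition}

\begin{theorem}\label{maintheo}
In the model of Section~\ref{problemsect}, assume that, as $n\to\infty$,
\begin{equation}\label{range}
\frac{\log\kappa}{\log\log n}\to\infty,\qquad\frac{(\log\kappa)^q}{\log n}\to0,
\end{equation}
and that $\Lambda/\Lambda^*\to t$, where $\Lambda^*$ is given by \eqref{threshold}.
\begin{enumerate}
\item[{\rm(a)}] If $0<t<1$, then
$$
\risk_n(\Lambda,\kappa)=D^{-(1-t)/2+o(1)}.
$$
\item[{\rm(b)}] If $1\le t<\infty$, or if $t=\infty$ and $\Lambda\le D^2$, then
$$
\lim_{n\to\infty}\risk_n(\Lambda,\kappa)=\frac12\Big(1-\frac1t\Big).
$$
\end{enumerate}
\end{theorem}

The limit in (b) is the worst-case error of guessing the midpoint of $[\Lambda^*,\Lambda]$ when $L$ is known to lie in that interval. The second condition in \eqref{range} says exactly that $\Lambda^*/D\to\infty$. The following corollary shows that it is the true condition for counting more than $O(D)$ point-masses.

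\begin{corollary}\label{cor}
Let $\kappa_n>1$ be any sequence. In the model of Section~\ref{problemsect}, there is a sequence $\Lambda_n\le D^2$ with $\Lambda_n/D\to\infty$ and $\risk_n(\Lambda_n,\kappa_n)\to0$ if and only if $(\log\kappa_n)^q/\log n\to0$.
\end{corollary}

The first condition in \eqref{range} cannot simply be omitted either. For a fixed dynamic range, counting remains possible well beyond $D\log D$.

\begin{theorem}\label{fixedtheo}
In the model of Section~\ref{problemsect}, let $\kappa>1$ be fixed and $D\le\Lambda\le D^2$. Then $\risk_n(\Lambda,\kappa)\to0$ if and only if $\log\Lambda/\log D\to1$.
\end{theorem}

\section{Background}\label{backsect}

In Sub-Section~\ref{hermitesect} we compare $\VV$ with classes of band-limited functions. In Sub-Section~\ref{prelimsect} we prove two lemmas for the upper bounds and three for the lower bounds.

\medskip
\noindent\textbf{Constant convention:}\\
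\textit{The letter $c$ denotes positive constants that may change from one occurrence to the next. These and all implied constants may depend on fixed parameters such as $q$, $B$ and $\delta$, but not on $n$ or on the admissible configuration. We write $\negl$ for a quantity that is $O(D^{-j})$ for every $j$. Inequalities are asserted for all sufficiently large $n$.}

\medskip
For a function, $\|\cdot\|$ is the supremum norm on $\RR^q$; for a measure, it is the total variation. The closed ball with center $\bu$ and radius $R$ is $\BB(\bu,R)$. We recall Bernstein's inequality: a derivative of order $j$ of $g\in\W_\sigma$ along a unit vector is bounded by $\sigma^j\|g\|$. Under \eqref{range}, we shall use repeatedly that
\begin{equation}\label{scales}
\log\lambda=o(r),\qquad r=o(\lambda);\qquad\text{that is,}\qquad\lambda=\kappa^{o(1)},\qquad\kappa=D^{o(1)}.
\end{equation}

\subsection{Hermite functions}\label{hermitesect}

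We need the classical facts that $|\psi_\k|\le1$, that $(-\Delta+|\x|^2)\psi_\k=(2|\k|_1+q)\psi_\k$, and Mehler's formula on the diagonal:
\begin{equation}\label{mehler}
\sum_{\k\in\ZZ_+^q}e^{-2\theta|\k|_1}\psi_\k(\x)^2=\big(\pi(1-e^{-4\theta})\big)^{-q/2}\exp(-|\x|^2\tanh\theta),\qquad\theta>0 .
\end{equation}

\begin{lemma}\label{hermlemma}
\begin{enumerate}
\item[{\rm(a)}] Let $0<\varepsilon<1/4$ and $f\in\VV$. Then $|f(\bu)|=\negl\|f\|$ for $|\bu|\ge5n^2/2$, and there is $g\in\W_{1+\varepsilon}$ with $\|f-g\|=\negl\|f\|$.
\item[{\rm(b)}] Let $K$ be a probe, and let $f_\bv$ be the orthogonal projection of $\chi((\cdot-\bv)/n)K(\cdot-\bv)$ onto $\VV$. Then $\|f_\bv-K(\cdot-\bv)\|=\negl$, uniformly for $\bv\in\Omega$.
\end{enumerate}
\end{lemma}

\noindent\textsc{Proof.}
(a) Fix $\theta>0$ with $\tanh\theta>\theta/(1+\varepsilon)$. By \eqref{mehler}, $|\psi_\k(\x)|\le e^{-c|\x|^2}$ whenever $|\k|_1<n^2$ and $|\x|\ge(1+\varepsilon)\sqrt2\,n$. Any complex linear combination $F$ of these $\psi_\k$ therefore satisfies
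$$
|F(\x)|\le\sqrt D\,e^{-c|\x|^2}\|F\|_2,\qquad|\x|\ge(1+\varepsilon)\sqrt2\,n .
$$
It follows that $\|F\|_2\le cn^{q/2}\|F\|$, and the first assertion follows on rescaling. The Fourier transform of $F$ is a combination of the same kind, with the same $L^2$ norm. Truncating it to the ball of radius $(1+\varepsilon)\sqrt2\,n$, inverting and rescaling gives $g$.

(b) The operator $\mathcal H=-\Delta+|\bu|^2/(4n^4)$ has eigenfunctions $\phi_\k$ with eigenvalues $e_\k=(2|\k|_1+q)/(2n^2)$. For $|\xi|\le1-\delta$ put
$$
\varphi(\bu)=\chi((\bu-\bv)/n)e^{i\xi\cdot\bu},\qquad E=|\xi|^2+|\bv|^2/(4n^4)\le1-\delta .
$$
Applying $\mathcal H-E$ to $\varphi$ replaces $\chi(\y)$ by
$$
\frac1n\Big(-2i\xi\cdot\nabla-\frac{\Delta}{n}+\frac{\bv\cdot\y}{2n^2}+\frac{|\y|^2}{4n}\Big)\chi(\y).
$$
Hence $\|(\mathcal H-E)^j\varphi\|_2=O(n^{q/2-j})$ for each $j$. If $|\k|_1\ge n^2$, then $e_\k\ge1$ and $e_\k-E\ge\delta e_\k$. The coefficient of $\varphi$ along $\phi_\k/\|\phi_\k\|_2$ is then $O(n^{q/2-j}e_\k^{-j})$. These normalized eigenfunctions are bounded by $1$. Summing over $\k$, we see that $\varphi$ is uniformly within $\negl$ of its projection.

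By Fourier inversion, $\chi((\cdot-\bv)/n)K(\cdot-\bv)$ is an integral of such functions $\varphi$ with total weight at most $c\|K\|_1\le c\lambda^q$. It differs from $K(\cdot-\bv)$ by $\negl$, because of the decay of $K$. \qed

\subsection{Preliminary results}\label{prelimsect}

For a probe $K$ we define the increasing functions
$$
G(y)=\int_{\RR^q}\big(1-e^{-yK(\bu)}\big)\,d\bu,\qquad\Psi(s)=\frac1V\sum_{\ell=1}^LG(a_\ell s).
$$
The first lemma says that $\widehat M(s)$ estimates $e^{-\Psi(s)}$ with small relative error almost down to the level $1/D$.

\begin{lemma}\label{conclemma}
Suppose that $\kappa$, $\Lambda/D$ and $S$ are at most $D^{o(1)}$. Then, uniformly for $0\le s\le S$,
\begin{equation}\label{conc}
\EE|\widehat M(s)-e^{-\Psi(s)}|\le D^{o(1)}\Big(\big(e^{-\Psi(s)}/D\big)^{1/2}+1/D\Big).
\end{equation}
If in addition $\Psi(s)\le\lambda$, then
\begin{equation}\label{logconc}
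\EE|\widehat\Psi(s)-\Psi(s)|\le D^{o(1)}\big(e^{\Psi(s)}/D\big)^{1/2}.
\end{equation}
\end{lemma}

\noindent\textsc{Proof.}
Write $\Psi=\Psi(s)$ and $Z(\bv)=\sum_\ell a_\ell K(\bu_\ell-\bv)$, and let $M$ be the average of $e^{-sZ}$ over $\Omega$. Put $g_\ell=1-e^{-sa_\ell K}$. We have $G(a_\ell s)\le\kappa S\|K\|_1\le D^{o(1)}$, and for $\bv\in\Omega$,
$$
\EE\,g_\ell(\bu_\ell-\bv)=G(a_\ell s)/V+\negl\le D^{-1+o(1)}.
$$
By independence, $\EE e^{-sZ(\bv)}=e^{-\Psi}(1+O(D^{-1+o(1)}))$. Similarly, the inequality $1+x\le e^x$ gives
$$
\EE e^{-sZ(\bv)-sZ(\bv')}\le(1+\negl)\,e^{-2\Psi+H(\bv-\bv')},\qquad H(\y)=\frac1V\sum_\ell\int g_\ell(\bu)g_\ell(\bu+\y)\,d\bu .
$$
Here $0\le H\le\Psi$, so $e^H\le1+He^\Psi$. Moreover, $\int H=V^{-1}\sum_\ell G(a_\ell s)^2\le D^{o(1)}$. Averaging over $\bv,\bv'\in\Omega$ and using $|\Omega|\asymp D$, we obtain
\begin{equation}\label{var}
\EE(Me^\Psi-1)^2\le D^{-1+o(1)}e^\Psi .
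\end{equation}

The noiseless part of $Y(\bv)$ is $\sum_\ell a_\ell f_\bv(\bu_\ell)$, which equals $Z(\bv)+\negl$ on $\Omega$ by Lemma~\ref{hermlemma}(b). By Young's inequality and \eqref{data}, the remaining part has $L^2$ norm at most $B\|K\|_1$. Since $Z\ge0$, the function $b=s|\max(Y,0)-Z|$ has mean square at most $D^{-1+o(1)}$ on $\Omega$. Considering the cases $b\le1$ and $b>1$, we find
$$
|e^{-s\max(Y,0)}-e^{-sZ}|\le2be^{-sZ}+b^2 .
$$
The Schwarz inequality now gives $|\widehat M(s)-M|\le D^{o(1)}(\sqrt{M/D}+1/D)$. Together with \eqref{var}, this proves \eqref{conc}.

If $\Psi\le\lambda$, both $\widehat\Psi(s)$ and $\Psi$ lie in $[0,\lambda]$. Hence $|\widehat\Psi(s)-\Psi|\le2\lambda|\widehat M(s)e^\Psi-1|$, whether or not the last modulus exceeds $1/2$. This proves \eqref{logconc}. \qed

We now choose the probe for Theorem~\ref{maintheo}. Fix a radial Schwartz function $k\in\W_1$ with $0\le k\le1=k(0)$. Put $R=(1+\delta)r$ and
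\begin{equation}\label{cheb}
K(\bu)=\frac{1+\cosh\big(R\sqrt{1-|\y|^2}\big)}{1+\cosh R}\,k(\y),\qquad\y=\frac{(1-2\delta)\bu}{R}.
\end{equation}
The quotient takes values in $[0,1]$, and is an entire function of $\bu$ of spherical exponential type $1-2\delta$. By the Paley--Wiener theorem, $K\in\W_{1-\delta}$ for large $R$. Thus $K$ is a probe under \eqref{range}.

\begin{lemma}\label{invlemma}
Assume \eqref{range}. Let $K$ be given by \eqref{cheb}, and put $S=\kappa^{\delta/2}$ and $A_\delta=\big(\frac{1+2\delta}{1-2\delta}\big)^q$.
\begin{enumerate}
\item[{\rm(a)}] We have $\Psi(S)\le A_\delta\lambda L/\Lambda^*$.
\item[{\rm(b)}] There is a real function $h$, independent of the configuration, such that
$$
\int_{D^{-3}}^S|h(s)|\frac{ds}s\le D^{3\delta+o(1)},\qquad\Big|\int_{D^{-3}}^SG(as)h(s)\frac{ds}s-1\Big|\le\frac1D,\quad1\le a\le\kappa .
$$
\end{enumerate}
\end{lemma}

\noindent\textsc{Proof.}
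(a) For $|\y|\ge1$ we have $K\le4e^{-R}k(\y)$, while $\kappa Se^{-R}=\kappa^{-\delta/2}\to0$. Therefore
$$
G(\kappa S)\le\Big(\frac{R}{1-2\delta}\Big)^q(\omega_q+o(1))\le A_\delta\omega_qr^q,
$$
which implies the assertion.

(b) The function $m(z)=\int K(\bu)^z\,d\bu$ is analytic for $\Re z>0$, and $m(1)\le m(\delta)\le cR^q$. By Fubini's theorem,
\begin{equation}\label{mellin}
\int_0^\infty G(as)s^{-z}\frac{ds}s=a^zm(z)\frac{\Gamma(1-z)}z,\qquad0<\Re z<1 .
\end{equation}
We first prove that
\begin{equation}\label{mlow}
|m(z)|\ge\lambda^{-q}\qquad\text{if }\Re z\ge\delta\text{ and }|z|\le2\lambda .
\end{equation}
Write $k(\y)=k_0(|\y|^2)$, where $k_0$ is entire. For small $|\y|$, we have $K=e^{-Rp(|\y|^2)}(1+O(e^{-R/2}))$, with
$$
p(\zeta)=1-\sqrt{1-\zeta}-R^{-1}\log k_0(\zeta).
$$
This function is analytic and bounded in a fixed disc about $0$, with $p(0)=0$ and $p'(0)=1/2+O(1/R)$. In polar coordinates, the substitution $\theta=p(|\y|^2)$ thus turns $d\y$ into $\theta^{q/2-1}\beta(\theta)\,d\theta$. Here $\beta$ is analytic and bounded on a disc $|\theta|\le2\theta_0$, and $\beta(0)\ge c$, all uniformly for large $R$. Outside the ball corresponding to $\theta\le\theta_0$, we have $|K^z|\le K^\delta\le e^{-cR}k(\y)^\delta$. Consequently,
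$$
\Big(\frac{1-2\delta}{R}\Big)^qm(z)=\int_0^{\theta_0}e^{-Rz\theta}\theta^{q/2-1}\beta(\theta)\,d\theta+O(\lambda e^{-cR}).
$$
Rotate the segment of integration to $\arg\theta=-\arg z$. On the connecting arc $\Re(z\theta)\ge\delta\theta_0$, so the arc contributes $O(e^{-cR})$. The rotated segment contributes $\Gamma(q/2)\beta(0)(Rz)^{-q/2}(1+O(1/R))$. By \eqref{scales}, $e^{-cR}$ is smaller than every power of $1/\lambda$. Hence $|m(z)|\ge c(R/|z|)^{q/2}$, and \eqref{mlow} follows.

Next, put
$$
b=\frac{\delta r}4,\qquad w^2=\frac{b^2}{16\lambda},\qquad x_1=\frac b{w^2}=\frac{16\lambda}b,\qquad F(z)=\frac{e^{w^2z^2/2}}{m(z)\Gamma(1-z)} .
$$
Then $S=e^{2b}$. By \eqref{scales}, $x_1\to\infty$, and each of $x_1\log x_1$, $w^2$ and $w^{-2}$ is $o(\lambda)$. For $z=x+iy$ with $x>0$, the reflection formula gives $1/|\Gamma(1-z)|\le\Gamma(x)e^{\pi|y|}$. Also, $\pi|y|-w^2y^2/4\le\pi^2/w^2$. Thus $F$ is analytic on the rectangle $\delta\le x\le x_1$, $|y|\le\lambda$, and there
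\begin{equation}\label{Fbound}
|F(x+iy)|\le D^{o(1)}\exp(w^2x^2/2-w^2y^2/4).
\end{equation}
Define
$$
h(s)=\frac1{2\pi i}\int_{\delta-i\lambda}^{\delta+i\lambda}F(z)(e^b/s)^z\,dz,\qquad s>0.
$$
This function is real, and $|h(s)|\le D^{o(1)}s^{-\delta}$. This proves the first estimate in (b). By \eqref{mellin},
$$
\int_0^\infty G(as)h(s)\frac{ds}s=\frac1{2\pi i}\int_{\delta-i\lambda}^{\delta+i\lambda}e^{w^2z^2/2}(ae^b)^z\frac{dz}z .
$$
Since $w^2\lambda^2=b^2\lambda/16$ and $b\to\infty$, extending the last integral to the whole vertical line changes it by $\negl$. The extended integral is the probability that a centered normal variable of variance $w^2$ is at most $b+\log a$. It lies between $1-e^{-b^2/(2w^2)}=1-D^{-8}$ and $1$.

It remains to remove the two ends of the $s$-integral. Since $G(as)\le as\,m(1)$, the range $s\le D^{-3}$ contributes at most $D^{-2}$. For $s\ge S$, move the path defining $h$ to the other three sides of the rectangle. There $|(e^b/s)^z|\le e^{-bx}(S/s)^\delta$. The expression $w^2x^2/2-bx$ is nonpositive on $[0,x_1]$ and equals $-8\lambda$ at $x_1$. Hence \eqref{Fbound} gives $|h(s)|\le D^{-7}(S/s)^\delta$. By \eqref{mellin} with $z=\delta$, the range $s\ge S$ contributes at most $D^{-6}$. \qed

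For the lower bound we use three known results on polynomials.
\begin{enumerate}
\item[(R1)] (Tikhonov and Yuditskii \cite{ty}.) Let $P$ be a complex polynomial of degree at most $d$, with $|P|\le1$ on the unit circle outside a set of length at most $s<2\pi$. Then $|P|\le T_d(\sec(s/4))$ on the circle, where $T_d$ is the Chebyshev polynomial. In particular, $|P|\le\exp(d\tan(s/4))$.
\item[(R2)] (Brudnyi and Ganzburg \cite{brg}.) If $P$ is a real polynomial of degree at most $d$ on $\RR^q$, and $U$ is a subset of positive measure of a cube $I$, then $\sup_I|P|\le(4q|I|/|U|)^d\sup_U|P|$.
\item[(R3)] (Wongkew \cite{wongkew}.) The $\eta$-neighborhood of the set of zeros in $\BB(0,1)$ of a nonzero real polynomial of degree at most $d$ has volume at most $c(q)\sum_{j=1}^q(d\eta)^j$. Hence, if a cube is divided into $N^q$ equal cells with $N\ge d$, at most $C_qdN^{q-1}$ closed cells meet the zero set.
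\end{enumerate}
The combination of (R2) with a covering estimate in Step 2 below follows Yomdin \cite{yomdin}.

\begin{lemma}\label{remezlemma}
Let $0<\varepsilon<1/4$ and $A\ge1$. There is $C=C(q,\varepsilon,A)$ with the following property. Let $R,\rho\ge C$, and let $X$ be a Poisson process of intensity $\rho$ on $\RR^q$. Outside an event of probability at most $\exp(-(1-4\varepsilon)\rho\,\omega_qR^q)$, every $g\in\W_1$ satisfies
\begin{equation}\label{remez}
\max_{\BB(0,1)}|g|\le e^{(1+2\varepsilon)R}\max_{X\cap\BB(0,CR)}|g|+e^{-AR}\|g\| .
\end{equation}
\end{lemma}

\noindent\textsc{Proof.}
We normalize $\|g\|=1$, put $A'=A+3$, and take $R$ and $\rho$ large.

\emph{Step 1: exceptional sets of given volume.} We show that there is $C_1=C_1(\varepsilon,A)$ such that, for every measurable $U$ with $|U|\le\omega_qR^q$ and every $\bu$,
\begin{equation}\label{step1}
|g(\bu)|\le e^{(1+\varepsilon)R}\sup_{\BB(\bu,C_1R)\setminus U}|g|+e^{-A'R}.
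\end{equation}
Let $l(\theta)$ be the length of the part of $U$ on the ray from $\bu$ in the direction $\theta$. Polar coordinates show that the spherical mean of $l^q$ is at most $|U|/\omega_q\le R^q$. The mean of $l(\theta)+l(-\theta)$ is then at most $2R$. So some line $s\mapsto\bu+s\theta$ meets $U$ in length at most $2R$. On this line consider
$$
g_1(s)=g(\bu+s\theta)\Big(\frac{\sin\beta s}{\beta s}\Big)^j,\qquad j=\lceil(A'+3)R\rceil,\quad\beta=\frac{\varepsilon}{3j}.
$$
Its spectrum lies in $[-\sigma,\sigma]$, where $\sigma=1+\varepsilon/3$. Let $T=2C_1R$, with $C_1\ge2$ so large that $\beta T\ge2e$ and $\tan(\pi R/T)\le\sigma\pi R/T$. The $T$-periodization $g_2$ of $g_1$ differs from $g_1$ by at most $3e^{-j}$ on $[-T/2,T/2]$. Up to a unimodular factor, $g_2$ is a polynomial in $e^{2\pi is/T}$ of degree at most $\sigma T/\pi$.

Outside a subset of the circle of length $4\pi R/T$, this polynomial is bounded by the supremum in \eqref{step1} plus $3e^{-j}$. By (R1), its maximum exceeds this bound by a factor of at most $e^{\sigma^2R}\le e^{(1+\varepsilon)R}$. Evaluation at $s=0$ proves \eqref{step1}.

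\emph{Step 2: from points to cubes.} Choose $\gamma>0$, and then $\alpha>0$, so that
$$
(4q/\varepsilon)^{2\gamma}\le e^\varepsilon,\qquad(e\sqrt q\,\alpha/\gamma)^\gamma\le e^{-A'-2}.
$$
Put $d=\lceil\gamma R\rceil\le2\gamma R$ and $N=\lceil2C_q/\varepsilon\rceil d$. Tile $\RR^q$ by cubes of side $\alpha R$, and divide each into $N^q$ equal cells. Call a cube \emph{good} if at least $2\varepsilon N^q$ of its cells contain a point of $X$. We claim that on a good cube $I$,
\begin{equation}\label{step2}
\sup_I|g|\le e^{\varepsilon R}\max_{X\cap I}|g|+e^{-A'R}.
\end{equation}
Let $P$ be the Taylor polynomial of $g$ of degree $d-1$ at the center of $I$. By Bernstein's inequality, $|g-P|\le(\sqrt q\,\alpha R)^d/d!\le e^{-(A'+2)R}$ on $I$.

Take any $\mu>\max_{X\cap I}|P|$. By (R3), at most $\varepsilon N^q$ cells meet $\{P=\pm\mu\}$. On every other occupied cell, $|P|<\mu$ throughout, by connectedness. Thus $|P|<\mu$ on a fraction at least $\varepsilon$ of $I$, and (R2) gives $\sup_I|P|\le(4q/\varepsilon)^d\mu\le e^{\varepsilon R}\mu$. This implies \eqref{step2}.

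\emph{Step 3: the probability estimate.} In a bad cube, at least $(1-2\varepsilon)N^q$ cells are empty. Since $N\le cR$ and $\rho$ is large, a cube is bad with probability at most
$$
2^{N^q}\exp\big(-(1-2\varepsilon)\rho(\alpha R)^q\big)\le\exp\big(-(1-3\varepsilon)\rho(\alpha R)^q\big).
$$
Different cubes are independent. The number of cubes meeting $\BB(0,C_1R+1)$ is bounded by a constant $C_2$ independent of $R$. Let $U$ be the union of the bad ones among them. Summing over the possible collections of bad cubes, we see that $|U|>\omega_qR^q$ has probability at most
$$
2^{C_2}\exp\big(-(1-3\varepsilon)\rho\,\omega_qR^q\big)\le\exp\big(-(1-4\varepsilon)\rho\,\omega_qR^q\big).
$$
If $|U|\le\omega_qR^q$, then \eqref{step1} and \eqref{step2} give \eqref{remez}. \qed

\begin{lemma}\label{hiddenlemma}
Assume \eqref{range}, and fix $0<\theta'<\theta$. Let $X$ be a Poisson process on $Q$ of intensity $\rho=\theta\Lambda^*/V$. There are $\varepsilon>0$ and an event $\mathcal E$, determined by $X$ and of probability $1-o(1)$, such that the following hold. On $\mathcal E$, no nonzero $f\in\VV$ vanishes on $X$. Moreover, the set
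$$
U=\big\{\bu\in Q:\ |f(\bu)|>\kappa^{1-\varepsilon}\max_X|f|\ \text{ for some }f\in\VV\big\}
$$
satisfies $\EE(|U|{\bf 1}_{\mathcal E})\le VD^{-\theta'}$.
\end{lemma}

\noindent\textsc{Proof.}
We have $\rho\,\omega_qr^q=\theta\lambda$, and $\rho\to\infty$ by \eqref{range}. Choose $0<\varepsilon<1/8$ with $\theta(1-4\varepsilon)^{q+1}(1+\varepsilon)^{-q}\ge\theta'$. After a dilation and a translation, Lemma~\ref{remezlemma} applies to $\W_{1+\varepsilon}$ on any ball of radius $1/2$, with $\rho$ replaced by $\rho(1+\varepsilon)^{-q}$. We use it only with centers in $\BB(0,5n^2/2)$ and with $R=O(\lambda)$, so that only points of $Q$ are involved.

First take $A=1$ and $R=A_0r$, with $A_0\ge1$ a constant so large that the exceptional probability is at most $D^{-2}$. Cover $\BB(0,5n^2/2)$ by $O(D)$ balls of radius $1/2$, and let $\mathcal E$ be the event that the conclusion holds for all of them. On $\mathcal E$, Lemma~\ref{hermlemma}(a) and \eqref{scales} give $\|f\|\le\kappa^{2A_0}\max_X|f|+o(1)\|f\|$. Hence
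\begin{equation}\label{global}
\|f\|\le2\kappa^{2A_0}\max_X|f|,\qquad f\in\VV .
\end{equation}
This proves the first assertion. With Lemma~\ref{hermlemma}(a), it also shows that $U\subseteq\BB(0,5n^2/2)$ on $\mathcal E$.

Now fix $\bu$ in this ball, and take $R=(1-4\varepsilon)r$ and $A=4A_0$. The exceptional probability is at most $D^{-\theta'}$. On $\mathcal E$ and outside this exceptional event, Lemma~\ref{hermlemma}(a) and \eqref{global} give
$$
|f(\bu)|\le(\kappa^{1-2\varepsilon}+c)\max_X|f|,\qquad f\in\VV,
$$
so that $\bu\notin U$. Integration over $\bu$ completes the proof. \qed

We write $d_{TV}$ for the total variation distance between probability laws.

\begin{lemma}\label{tvlemma}
Let $0<\vartheta\le1$ and $J\ge1$. Let $\mu_0,\mu_1$ be finite positive measures on $\{\z\in\RR^D:|\z|\le\vartheta\}$ with equal moments of orders $1,\dots,J$. Let $p_i$ be the law of the sum of all points of a Poisson process with intensity measure $\mu_i$, plus an independent standard Gaussian vector. Then
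$$
d_{TV}(p_0,p_1)\le\|\mu_1-\mu_0\|\,\vartheta^J/\sqrt{J!}\,.
$$
\end{lemma}

\noindent\textsc{Proof.}
Let $\varphi$ be the standard Gaussian density, $\mu=\mu_1-\mu_0$, and $g=\int(\varphi(\cdot-\z)-\varphi)\,d\mu(\z)$. Let $\pi_\zeta$ be the law of the Poisson sum with intensity measure $\mu_0+\zeta\mu$. Differentiating its characteristic function in $\zeta$ shows that $p_1-p_0$ has density $\int_0^1\pi_\zeta*g\,d\zeta$. By the Schwarz inequality,
$$
d_{TV}(p_0,p_1)^2\le\|g\|_1^2\le\int\frac{g^2}{\varphi}=\iint(e^{\z\cdot\z'}-1)\,d\mu(\z)\,d\mu(\z').
$$
In the power series of the integrand, the terms of orders $1,\dots,J$ integrate to zero. The rest contributes at most $\|\mu\|^2\vartheta^{2J}/J!$. \qed

\section{Proofs of the main results}\label{pfsect}

\noindent\textsc{Proof of Theorem~\ref{maintheo}: upper bounds.}
The case $t=\infty$ follows from $\risk_n\le1/2$, so let $t<\infty$. Then $V\le\Lambda\le D^{1+o(1)}$. Fix a small $\delta$, take $K$, $S$ and $h$ from Lemma~\ref{invlemma}, and let $\widetilde L$ be the point of $[0,\Lambda]$ nearest to
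\begin{equation}\label{estimator}
V\int_{D^{-3}}^S\widehat\Psi(s)h(s)\frac{ds}s .
\end{equation}
With $\Psi$ in place of $\widehat\Psi$, this expression is within $L/D$ of $L$, by Lemma~\ref{invlemma}(b). Hence \eqref{logconc} gives
\begin{equation}\label{upper}
\frac{\EE|\widetilde L-L|}{\Lambda}\le D^{3\delta+o(1)}\big(e^{\Psi(S)}/D\big)^{1/2}\qquad\text{whenever }\Psi(S)\le\lambda .
\end{equation}

If $t<1$, choose $\delta$ with $A_\delta t<1$. By Lemma~\ref{invlemma}(a), the bound \eqref{upper} applies to all configurations, and
$$
\risk_n\le D^{3\delta-(1-A_\delta t)/2+o(1)}.
$$
Letting $\delta\to0$ proves the upper bound in (a).

If $t\ge1$, put $\widehat L=\widetilde L$ when $\widehat M(S)\ge D^{-1+10\delta}$, and $\widehat L=(\Lambda+\Lambda^*)/2$ otherwise. The first choice contributes $o(\Lambda)$ to the expected error. Indeed, if $\Psi(S)\le(1-8\delta)\lambda$, this follows from \eqref{upper}. If not, \eqref{conc} gives $\EE\widehat M(S)\le D^{-1+8\delta+o(1)}$, so the first choice is made with probability $o(1)$.

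If $\Psi(S)\le(1-11\delta)\lambda$, then by \eqref{conc} the second choice is made with probability $o(1)$. If not, Lemma~\ref{invlemma}(a) gives $(1-11\delta)\Lambda^*/A_\delta\le L\le\Lambda$. Therefore
$$
\limsup_{n\to\infty}\risk_n\le\frac12\Big(1-\frac1t\Big)+\Big(1-\frac{1-11\delta}{A_\delta}\Big).
$$
Letting $\delta\to0$ proves the upper bound in (b). \qed

\noindent\textsc{Proof of Theorem~\ref{maintheo}: lower bounds.}
We take $\epsilon_\k=0$, and construct two random configurations with different counts and nearly the same law of the data.

\emph{The faint attributes.} Let $J=\lceil\lambda\rceil$, $b_0=1$, and $b_i=Ji^2$ for $1\le i\le J$. These nodes lie in $[1,J^3]\subset[1,\kappa]$. Let $l_0,\dots,l_J$ be their fundamental Lagrange polynomials, and put $\nu=\sum_il_i(0)\delta_{b_i}$. Then
\begin{equation}\label{match}
\int d\nu=1,\qquad\int a^j\,d\nu(a)=0,\quad1\le j\le J .
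\end{equation}
For $i\ge1$,
$$
|l_i(0)|=\frac1{Ji^2-1}\cdot\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le\frac2{Ji^2-1}.
$$
Together with $\int d\nu=1$, this shows that $\|\nu\|=1+O(1/J)$. For $0<\eta\le1$, define the positive measures $\nu_\pm=(|\nu|\pm\eta\nu)/2$.

\emph{The two configurations.} Fix $0<\theta'<\theta<t$ and $0<\xi<1-\theta/t$, and put $\Lambda_1=(1-\xi)\Lambda-\theta\Lambda^*\asymp\Lambda$. Each configuration is the union of two independent marked Poisson processes on $Q$.
\begin{itemize}
\item The bright sources have positions $X$ as in Lemma~\ref{hiddenlemma}. Their attributes are independent and normal, with mean $\kappa/2$ and standard deviation $\kappa/\lambda$.
\item The faint sources have intensity measure $(\Lambda_1/V)\,d\bu\,d\nu_\pm(a)$.
\end{itemize}
The total count $L$ is Poisson, with means $L_\pm\le(1-\xi/2)\Lambda$ that differ by $\eta\Lambda_1$. With probability $1-o(1)$, we have $L\le\Lambda$ and all attributes lie in $[1,\kappa]$. Given $L$ and the attributes, the positions are independent and uniform, as the model requires.

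Let $P_\pm$ be the two laws of the data. For any estimator $\widehat L$, put $F_\pm=\min(|\widehat L-L_\pm|,\eta\Lambda_1)$. Since $F_++F_-\ge\eta\Lambda_1$,
$$
\EE_+F_++\EE_-F_-\ge\eta\Lambda_1\big(1-d_{TV}(P_+,P_-)\big).
$$
Each term on the left is at most the worst-case expected error of $\widehat L$, plus $\sqrt\Lambda$ for the fluctuation of $L$, plus $o(\eta\Lambda_1)$ for the inadmissible configurations. Thus
\begin{equation}\label{twopoint}
\Lambda\risk_n\ge\frac{\eta\Lambda_1}2\big(1-d_{TV}(P_+,P_-)-o(1)\big)-\sqrt\Lambda .
\end{equation}

\emph{The distance between the laws.} The process $X$ has the same law in both configurations. Condition on it, and suppose that $\mathcal E$ occurs. Write $\Phi(\bu)=(\phi_\k(\bu))_{|\k|_1<n^2}\in\RR^D$. The bright sources contribute a Gaussian vector to the data, with the invertible covariance matrix
$$
\Sigma=(\kappa/\lambda)^2\sum_{\bu\in X}\Phi(\bu)\Phi(\bu)^T .
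$$
Subtract its mean and multiply the data by $\Sigma^{-1/2}$. The bright contribution becomes a standard Gaussian vector, and a faint source $(\bu,a)$ contributes $\z(\bu,a)=a\Sigma^{-1/2}\Phi(\bu)$. For $\bu\notin U$, by \eqref{scales},
\begin{equation}\label{zbound}
|\z(\bu,a)|=\frac{a\lambda}\kappa\,\sup_{0\ne f\in\VV}\frac{|f(\bu)|}{(\sum_Xf^2)^{1/2}}\le J^3\lambda\kappa^{-\varepsilon}\le1 .
\end{equation}

The faint sources inside and outside $U$ are independent, so we may change their laws one at a time. For those outside $U$, the two intensity measures of the vectors $\z$ have equal moments of orders $1,\dots,J$, by \eqref{match}. By Lemma~\ref{tvlemma}, this change costs at most $2D^2/\sqrt{J!}=o(1)$ in total variation.

For the sources inside $U$, we use the standard fact that the total variation distance between two Poisson processes is at most the $L^2$ distance between the square roots of their intensities. The square of the latter is
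$$
\frac{\Lambda_1|U|}V\big(1-\sqrt{1-\eta^2}\big)\|\nu\|\le\frac{2\eta^2\Lambda_1|U|}V .
$$
Averaging over $X$ and using Lemma~\ref{hiddenlemma}, we conclude that
\begin{equation}\label{tv}
d_{TV}(P_+,P_-)\le o(1)+\eta\big(2\Lambda D^{-\theta'}\big)^{1/2}.
\end{equation}

\emph{Conclusion.} If $t<1$, take $\xi<\theta'/2$ and $\eta=D^{-(1-\theta')/2-\xi}$. Since $\Lambda=D^{1+o(1)}$, the right side of \eqref{tv} tends to zero, and $\sqrt\Lambda=o(\eta\Lambda_1)$. So \eqref{twopoint} gives $\risk_n\ge c\eta$. Letting $\xi\to0$ and $\theta'\to t$ proves the lower bound in (a).

If $1<t<\infty$, take $\eta=1$ and $\theta'>1$. Again \eqref{tv} tends to zero, and
$$
\liminf_{n\to\infty}\risk_n\ge\frac12\Big(1-\xi-\frac\theta t\Big).
$$
Now let $\xi\to0$ and $\theta\to1$. If $t=\infty$ and $\Lambda\le D^2$, the same argument applies with $\theta'=3$ and $\theta=4$. For $t=1$ there is nothing to prove. \qed

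\noindent\textsc{Proof of Corollary~\ref{cor}.}
The error $\risk_n$ is nondecreasing in $\kappa$. If $(\log\kappa)^q=o(\log n)$, define $\kappa'\ge\kappa$ by $\log\kappa'=\max(\log\kappa,(\log n)^{1/(2q)})$. Then $\kappa'$ satisfies \eqref{range}, and by Theorem~\ref{maintheo}(a) we may take $\Lambda$ to be half of its threshold.

Otherwise, $(\log\kappa)^q\ge c\log n$ along a subsequence. Given $\Lambda\le D^2$ with $\Lambda/D\to\infty$, define $\kappa'$ by
$$
(\log\kappa')^q=\max\big((D/\Lambda)^{1/2},(\log n)^{-1/2}\big)\log n .
$$
Theorem~\ref{maintheo}(b) applies to $\kappa'$ with $t=\infty$. Since $\kappa'\le\kappa$ eventually along the subsequence, $\risk_n(\Lambda,\kappa)\to1/2$ along it. \qed

\noindent\textsc{Proof of Theorem~\ref{fixedtheo}.}
Suppose first that $\Lambda=D^{1+o(1)}$. Use the fixed probe $K(\bu)=k(\bu/2)$. Then $G$ is entire, and $G^{(j)}(0)=(-1)^{j-1}\int K^j\ne0$ for $j\ge1$. Given $\varepsilon>0$, choose a polynomial $p$ with $p(0)=0$ and $|p-1|\le\varepsilon$ on $[1,\kappa]$. Let $J$ be its degree, and put $s_0=D^{-1/(4J)}$.

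The $j$-th forward difference of $s\mapsto G(as)$ at $0$ with step $s_0$, divided by $s_0^j$, is $G^{(j)}(0)a^j+O(s_0)$. Hence there are numbers $\beta_i=O(D^{1/4})$ with
$$
\sum_{i=1}^J\beta_iG(ais_0)=p(a)+O(s_0),\qquad1\le a\le\kappa .
$$
Since $\Psi(Js_0)\le cs_0\Lambda/V=o(1)$, the estimate \eqref{logconc} shows that $V\sum_i\beta_i\widehat\Psi(is_0)$ estimates $L$ with expected error at most $(\varepsilon+o(1))\Lambda$. Thus $\risk_n\to0$.

Conversely, suppose that $\Lambda\ge D^{1+3\alpha}$ along a subsequence, with $\alpha>0$. Fix an integer $J>4/\alpha$, and define $\nu$ by Lagrange interpolation at $J+1$ fixed nodes in $[1,\kappa]$, so that \eqref{match} holds. Construct two configurations as before, with $\eta=1$ and $\Lambda_1=\Lambda/(4\|\nu\|)$. This time let $X$ have intensity $\Lambda/(2V)$, with normal attributes of mean $(1+\kappa)/2$ and standard deviation $1/\lambda$. The inequality \eqref{twopoint} remains valid.

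Divide $Q$ into equal cubes of diameter between $1/8$ and $1/4$. With probability $1-o(1)$, each contains at least $D^{2\alpha}$ points of $X$. By Lemma~\ref{hermlemma}(a) and Bernstein's inequality, every $f\in\VV$ satisfies $|f|\ge\|f\|/2$ on one of these cubes. Hence $\sum_Xf^2\ge D^{2\alpha}\|f\|^2/4$. In place of \eqref{zbound}, we obtain $|\z(\bu,a)|\le2\kappa\lambda D^{-\alpha}\le D^{-\alpha/2}$ for all $\bu\in Q$. Lemma~\ref{tvlemma} gives
$$
d_{TV}(P_+,P_-)\le o(1)+D^{2-\alpha J/2}=o(1).
$$
By \eqref{twopoint}, $\risk_n\ge1/(8\|\nu\|)-o(1)$ along the subsequence. \qed

\section{Application to observational astronomy and microscopy}\label{appsect}

At the center of the field, the moments carry spatial frequencies up to about $\sqrt2\,n$. Define the crowding of an image to be the mean number of sources in a ball of radius $1/(\sqrt2\,n)$. For a uniformly random field satisfying \eqref{range}, Theorem~\ref{maintheo} says that the critical crowding for counting is
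$$
\frac{\log D}{(\log\kappa)^q}.
$$
This tends to infinity, whereas the recovery of all positions and attributes requires bounded crowding.

For a survey of the sky, the formula separates two effects. The number of resolution cells enters only through its logarithm, while halving $\log\kappa$ in a planar image multiplies the critical crowding by four. Reducing the noise from the level \eqref{data} to zero changes neither the threshold nor the error exponent. In the configurations that prove the lower bound, the unknown brightness of the bright sources is itself the noise that hides the faint ones.

For uniformly scattered particles of comparable brightness, Theorem~\ref{fixedtheo} is the relevant statement. Their number can be estimated at any crowding of size $D^{o(1)}$, with no knowledge of the distribution of brightness beyond its range. All these conclusions are asymptotic, and we make no claim about their numerical accuracy at a given $n$.

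\section{Final remarks}\label{remarksect}

The estimator \eqref{estimator} uses the positivity of the attributes, and it uses the uniform distribution of the positions to pass from rare dark regions to the whole field. The lower bounds hold for every larger model, but we have no matching upper bounds for signed attributes or for clustered positions.

Two ranges of $\kappa$ also remain open. One is the transition between Theorems~\ref{fixedtheo} and \ref{maintheo}, where $\kappa$ tends to infinity no faster than a power of $\log n$. The other is $(\log\kappa)^q\ge c\log n$. There Corollary~\ref{cor} rules out counting when $D\ll\Lambda\le D^2$, but it does not determine the largest admissible ratio $\Lambda/D$.

\end{document}
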